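# Translating LPOD into Standard Answer Set Programs: A Short Correctness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Yang translated propositional Logic Programs with Ordered Disjunction (LPOD) into standard answer set programs with weak constraints. They proved that the translation preserves candidate and preferred answer sets under four preference criteria. We give a short, self-contained proof of this theorem, for the same translation and all four criteria. One reduct computation lists all answer sets of the translated program, and the theorem is read off that list. For their companion translation of CR-Prolog₂, the same argument shows that generalized answer sets are preserved. Small examples show that candidate and preferred answer sets, as their paper defines them, need not be.

## 1 Introduction

An answer set program often has many answer sets, some more desirable than others. Logic Programs with Ordered Disjunction (Brewka 2002) express such preferences in rule heads: a rule with head $A\times B$ offers $A$ as its first choice and $B$ as a fallback. The semantics first produces candidate answer sets and then compares them. Lee and Yang (2018) showed that both stages fit into one standard program, $\mathsf{lpod2asp}(\Pi)$. Their main result, Theorem 1 of their paper, says that this translation is correct for every propositional LPOD $\Pi$ under four preference criteria.

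Their proof uses two propositions, eight lemmas and the splitting theorem. It transforms split programs into intermediate "assumption programs" one rule at a time, and then splices answer sets of these programs into optimal answer sets of the translation.

We prove the same theorem directly from the definition of an answer set. Give each candidate a *label* that records the first true head atom of each ordered rule whose body holds. Apart from auxiliary atoms, the reduct of the whole translation consists of disjoint copies of Brewka's reduct of $\Pi$. It follows that an answer set of the translation is just a choice of at most one candidate per label. The weak constraint forces every label of a candidate to be represented. Preference depends only on labels, so comparing the representatives is enough.

Lee and Yang also translate CR-Prolog₂. Our argument proves part (a) of their Theorem 2, on generalized answer sets. We show that parts (b) and (c), on candidate and preferred answer sets, are false as stated.

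Section 2 reviews LPOD and its translation and states the results about them. Section 3 treats CR-Prolog₂, and Section 4 discusses earlier work. Appendices A–C contain the entire proof of the main theorem, and Appendix D contains the proof for Section 3.

## 2 From LPOD to ASP with Weak Constraints

### 2.1 Review: Answer Sets and LPOD

**Answer sets:** A rule $\mathit{Head}\leftarrow\mathit{Body}$ is an implication between propositional formulas, with $\mathit{not}$ read as negation. We use the semantics of Ferraris (2011), on which Lee and Yang's proof also relies. It covers disjunction, aggregates and choice rules, with $\{a\}$ standing for $a\vee\mathit{not}\ a$.

The *reduct* $F^M$ replaces by $\bot$ every maximal subformula of $F$ that the set of atoms $M$ does not satisfy. Thus $M\models F^M$ iff $M\models F$. A set $M$ is an *answer set* of a program $\Gamma$ if it is a minimal model of $\Gamma^M$. We identify reducts that are classically equivalent, and use two immediate consequences of the definition.

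- *Reduct of a rule.* Let $M$ satisfy $\mathit{Head}\leftarrow\mathit{Body}$. If $M\not\models\mathit{Body}$, as happens for every constraint, the reduct is a tautology. Otherwise it is $\mathit{Head}^M\leftarrow\mathit{Body}^M$. For a conjunction of literals true in $M$, $\mathit{Body}^M$ is the conjunction $\mathit{Body}^+$ of its unnegated atoms.
- *Support.* Every atom $q$ of an answer set $M$ occurs in the head of a rule whose body $M$ satisfies. Otherwise $M\setminus\{q\}$ would satisfy the reduct.

**Syntax:** A propositional LPOD $\Pi$ of signature $\sigma$ consists of a program $\Pi_{reg}$ and $m$ ordered rules

$$i:\quad C_i^1\times\dots\times C_i^{n_i}\leftarrow\mathit{Body}_i\qquad(1\le i\le m),$$

where $n_i\ge2$, the $C_i^j$ are atoms, and $\mathit{Body}_i$ is a conjunction of literals.

**Semantics:** The $j$-th *option* of rule $i$ is

$$C_i^j\leftarrow\mathit{Body}_i,\ \mathit{not}\ C_i^1,\dots,\mathit{not}\ C_i^{j-1}.$$

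A *split program* consists of $\Pi_{reg}$ and one option of each ordered rule. The *candidate answer sets* of $\Pi$, or *candidates*, are the answer sets of its split programs.

A candidate $S$ satisfies rule $i$ to *degree* 1 if $S\not\models\mathit{Body}_i$, and to degree $\min\{j\mid C_i^j\in S\}$ otherwise. Let $S^t$ be the set of ordered rules that $S$ satisfies to degree $t$. For candidates $S_1,S_2$ with lists of degrees $D,E$, each of the four criteria (Brewka 2005) defines $S_1\succ S_2$ as follows.

1. **Cardinality:** for some $t$, $|S_1^t|>|S_2^t|$ and $|S_1^u|=|S_2^u|$ for all $u<t$.
2. **Inclusion:** for some $t$, $S_1^t\supsetneq S_2^t$ and $S_1^u=S_2^u$ for all $u<t$.
3. **Pareto:** $D\ne E$ and $D_i\le E_i$ for all $i$.
4. **Penalty sum:** $\sum_iD_i<\sum_iE_i$.

A candidate $S$ is *preferred* if no candidate $S'$ has $S'\succ S$.

**Example 1.** Let $\Pi_1$ be

$$a\times b\leftarrow\mathit{not}\ c\qquad\quad\{c\}\qquad\quad\{p\}\leftarrow a.$$

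Its candidates are $\{c\}$, $\{a\}$, $\{a,p\}$ and $\{b\}$. The first three are preferred under every criterion.

### 2.2 Recognizing Candidate Answer Sets by Their Labels

Call $S\subseteq\sigma$ a *model* of $\Pi$ if it satisfies $\Pi$ with $\times$ read as $\vee$. The *label* of a model $S$ is the list $x=(x_1,\dots,x_m)$ given by

$$x_i=\begin{cases}0&\text{if }S\not\models\mathit{Body}_i,\\ \min\{j\mid C_i^j\in S\}&\text{otherwise.}\end{cases}$$

Define the list $d(x)$ by $d(x)_i=\max(1,x_i)$. A candidate with label $x$ has the list of degrees $d(x)$, so $\succ$ depends only on labels.

A model $S$ with label $x$ satisfies

$$R(S)=\Pi_{reg}^S\ \cup\ \{\,C_i^{x_i}\leftarrow\mathit{Body}_i^+\mid x_i>0\,\}.$$

This is essentially the reduct of Brewka (2002). The next proposition is his characterization of candidates, here with an arbitrary regular part.

**Proposition 1.** *A set $S\subseteq\sigma$ is a candidate answer set of $\Pi$ iff it is a model of $\Pi$ and a minimal model of $R(S)$.*

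**Example 1 (Continued).** The candidate $\{c\}$ has label 0, the candidates $\{a\}$ and $\{a,p\}$ have label 1, and $\{b\}$ has label 2.

### 2.3 The Translation and Its Answer Sets

We now recall $\mathsf{lpod2asp}(\Pi)$, changing only the notation. Rules stand for their ground instances, and arithmetic comparisons are evaluated in grounding.

#### 2.3.1 Rules That Generate Candidates

Let $x$ range over the lists with $0\le x_i\le n_i$, and $e$ over the lists with $1\le e_i\le n_i$. Write $F(x)$ for the result of replacing each atom $a\in\sigma$ in $F$ by a new atom $a(x)$. For all $x$, $e$, $i$, all $j\in\{1,\dots,n_i\}$, and all rules $\mathit{Head}\leftarrow\mathit{Body}$ of $\Pi_{reg}$, the translation contains

$$
\begin{align}
&\{ap(x)\}\tag{1}\\
&{:}{\sim}\ ap(x).\ \ [-1,x]\tag{2}\\
&\mathit{Head}(x)\leftarrow ap(x),\ \mathit{Body}(x)\tag{3}\\
&body_i(x)\leftarrow ap(x),\ \mathit{Body}_i(x)\tag{4}\\
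&\bot\leftarrow ap(x),\ x_i=0,\ body_i(x)\tag{5}\\
&\bot\leftarrow ap(x),\ x_i>0,\ \mathit{not}\ body_i(x)\tag{6}\\
&C_i^j(x)\leftarrow body_i(x),\ x_i=j\tag{7}\\
&\bot\leftarrow body_i(x),\ x_i\ne j,\ \mathit{not}\ C_i^1(x),\dots,\mathit{not}\ C_i^{j-1}(x),\ C_i^j(x)\tag{8}\\
&1\{degree(ap(x),e):\text{all }e\}1\leftarrow ap(x)\tag{9}\\
&\bot\leftarrow degree(ap(x),e),\ x_i=0,\ e_i\ne1\tag{10}\\
&\bot\leftarrow degree(ap(x),e),\ x_i>0,\ e_i\ne x_i.\tag{11}
\end{align}
$$

The head of (9) is a choice of exactly one of its atoms. The weak constraint (2) only ranks the answer sets of the other rules: an answer set is *optimal* if it has the largest possible number of $ap$ atoms. The atoms occurring in (1)–(11) for a given $x$ are the *$x$-atoms*. Different lists $x$ have no $x$-atoms in common.

#### 2.3.2 Rules That Compare Candidates

Below, $P,Q$ range over the terms $ap(x)$ and $D,E$ over lists of degrees. The constant $n$ is $\max_i n_i$, or 1 if $m=0$. Braces in a body count their true members, with each listed comparison counted separately. A number on their left is a lower bound, and one on their right is an upper bound. A condition indexed by $i$ is repeated for $i=1,\dots,m$.

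**(a) Cardinality:**

$$
\begin{aligned}
card(P,X,N)&\leftarrow degree(P,D),\ X=1..n,\ N=\{D_1=X;\dots;D_m=X\}\\
\mathit{equ2degree}(P,Q,X)&\leftarrow card(P,X,N),\ card(Q,X,N),\ P\ne Q\\
\mathit{prf2degree}(P,Q,X)&\leftarrow card(P,X,N_1),\ card(Q,X,N_2),\ N_1>N_2.
\end{aligned}
$$

**(b) Inclusion:** the facts $even(0)$ and $even(2)$, and

$$
\begin{aligned}
\mathit{equ2degree}(P,Q,X)\leftarrow{}& P\ne Q,\ X=1..n,\ degree(P,D),\ degree(Q,E),\\
& N_i=\{D_i=X;E_i=X\},\ even(N_i)\\
\mathit{prf2degree}(P,Q,X)\leftarrow{}& P\ne Q,\ X=1..n,\ \mathit{not}\ \mathit{equ2degree}(P,Q,X),\\
& degree(P,D),\ degree(Q,E),\ \{D_i\ne X;E_i=X\}1.
\end{aligned}
$$

Both (a) and (b) continue with

$$\mathit{prf}(P,Q)\leftarrow X=0..n-1,\ \mathit{prf2degree}(P,Q,X+1),\ X\{\mathit{equ2degree}(P,Q,Y):Y=1..X\}.\tag{12}$$

**(c) Pareto:**

$$
\begin{aligned}
equ(P,Q)&\leftarrow degree(P,D),\ degree(Q,D)\\
\mathit{prf}(P,Q)&\leftarrow degree(P,D),\ degree(Q,E),\ \mathit{not}\ equ(P,Q),\ D_i\le E_i.
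\end{aligned}
$$

**(d) Penalty sum:**

$$
\begin{aligned}
sum(P,N)&\leftarrow degree(P,D),\ N=D_1+\dots+D_m\\
\mathit{prf}(P,Q)&\leftarrow sum(P,N_1),\ sum(Q,N_2),\ N_1<N_2.
\end{aligned}
$$

Under every criterion the last rule is

$$pAS(x)\leftarrow ap(x),\ \{\mathit{prf}(P,ap(x))\}0,\tag{13}$$

where $P$ is local to the braces.

We call the rules for the chosen criterion *comparison rules*, and their heads *comparison atoms*. Each body mentions only $ap$, $degree$ and predicates defined earlier in the list. So the rules can be *evaluated in order*: for one predicate after another, add the head of every instance whose body is true.

Let $shrink(M,x)=\{a\in\sigma\mid a(x)\in M\}$. For an optimal answer set $M$ of the translation, this set is a *candidate answer set on $\sigma$* if $ap(x)\in M$. It is a *preferred answer set on $\sigma$* if $pAS(x)\in M$.

#### 2.3.3 All Answer Sets of the Translation

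A *selection* is a set $\mathcal S$ of models of $\Pi$ with pairwise different labels. It is *complete* if it consists of candidates and has a member with the same label as any given candidate. Encode a model $S$ with label $x$ by the $x$-atoms

$$[S]=\{a(x)\mid a\in S\}\ \cup\ \{body_i(x)\mid x_i>0\}\ \cup\ \{ap(x),\ degree(ap(x),d(x))\}.$$

Let $M(\mathcal S)$ be obtained from $\bigcup_{S\in\mathcal S}[S]$ by evaluating the comparison rules in order.

**Proposition 2.** *The answer sets of $\mathsf{lpod2asp}(\Pi)$ are exactly the sets $M(\mathcal S)$, where $\mathcal S$ is a selection of candidates. Such an answer set is optimal iff $\mathcal S$ is complete.*

The main theorem follows once we read off the meaning of $\mathit{prf}$.

**Theorem 1** (Lee and Yang 2018). *Let $\Pi$ be a propositional LPOD of signature $\sigma$, and fix any of the four criteria. A set is a candidate answer set of $\Pi$ iff it is a candidate answer set on $\sigma$ of $\mathsf{lpod2asp}(\Pi)$. It is a preferred answer set of $\Pi$ iff it is a preferred answer set on $\sigma$ of $\mathsf{lpod2asp}(\Pi)$.*

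**Example 1 (Continued).** The translation of $\Pi_1$ has $2\cdot3\cdot2=12$ answer sets. Two are optimal. They come from the selections $\{\{c\},\{a\},\{b\}\}$ and $\{\{c\},\{a,p\},\{b\}\}$, and both contain $pAS(0)$ and $pAS(1)$. Together they yield the three preferred answer sets of $\Pi_1$.

## 3 From CR-Prolog₂ to ASP with Weak Constraints

Theorem 1 does not depend on this section.

### 3.1 Review: CR-Prolog₂ and Its Translation

We use the definition of CR-Prolog₂ (Balduccini and Mellarkod 2003) given by Lee and Yang.

**Syntax:** Besides regular rules, a propositional program $\Pi$ has

- cr-rules $\mathit{Head}_i\stackrel{+}{\leftarrow}\mathit{Body}_i$, for $1\le i\le k$;
- ordered cr-rules $C_i^1\times\dots\times C_i^{n_i}\stackrel{+}{\leftarrow}\mathit{Body}_i$, for $k<i\le l$;
- ordered rules, for $l<i\le m$.

Its signature $\sigma$ may include atoms $\mathit{prefer}(r,s)$ with $1\le r,s\le l$.

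**Semantics:** The program $H_\Pi$ is formed as follows. For $i\le l$, replace $\stackrel{+}{\leftarrow}$ by $\leftarrow$ and add $appl(i)$ to the body. Then replace each rule $i>k$, whose body is now $B_i$, by

$$
\begin{aligned}
&C_i^j\leftarrow B_i,\ appl(choice(i,j)) &&\mathit{fired}(i)\leftarrow appl(choice(i,j))\\
&\bot\leftarrow B_i,\ \mathit{not}\ \mathit{fired}(i) &&\mathit{prefer}(choice(i,j),choice(i,j+1))\quad(j<n_i).
\end{aligned}
$$

Finally add the following rules, where $r,s,t$ range over $1,\dots,l$ and the $choice$ terms:

$$
\begin{gathered}
\mathit{isPreferred}(r,s)\leftarrow\mathit{prefer}(r,s)\\
\mathit{isPreferred}(r,t)\leftarrow\mathit{prefer}(r,s),\ \mathit{isPreferred}(s,t)\\
\bot\leftarrow\mathit{isPreferred}(r,r)
\end{gathered}\tag{14}
$$

$$\bot\leftarrow appl(r),\ appl(s),\ \mathit{isPreferred}(r,s).\tag{15}$$

A *generalized answer set* is an answer set of $H_\Pi\cup A$, where $A$ is a set of $appl$ atoms of $H_\Pi$. One such set $S_1$ *dominates* another, $S_2$, if $appl(r)\in S_1$, $appl(s)\in S_2$ and $\mathit{isPreferred}(r,s)\in S_1\cap S_2$ for some $r,s$. The *candidates* are the undominated ones. The *preferred answer sets* are the projections onto $\sigma$ of the candidates whose sets of $appl$ atoms are inclusion-minimal among candidates.

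**Translation:** Now $x_i$ ranges over $\{0,1\}$ for $i\le k$, over $\{0,\dots,n_i\}$ for $k<i\le l$, and over $\{1,\dots,n_i\}$ for $i>l$. The program $AP(x)$ consists of

- the regular rules;
- $\mathit{Head}_i\leftarrow\mathit{Body}_i$ for $i\le k$ with $x_i=1$, and $C_i^{x_i}\leftarrow\mathit{Body}_i$ for $i>k$ with $x_i>0$;
- rules (14) over $1,\dots,l$, and $\bot\leftarrow\mathit{isPreferred}(r,s)$ for $r,s\le l$ with $x_r,x_s>0$.

For each $x$, the translation $\mathsf{crp2asp}(\Pi)$ contains (1), (2) and a copy of $AP(x)$ with suffix $x$. The atom $ap(x)$ is added to the body of every copied rule that comes from $\Pi$. The comparison rules define, in this order:

- $dominate(ap(x),ap(y))$: both $ap$ atoms hold, and either $0<x_i<y_i$ for some $i>k$, or $\mathit{isPreferred}(r,s)$ holds in both copies for some $r,s$ with $x_r,y_s>0$;
- $candidate(x)$: $ap(x)$ holds and is not dominated;
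- $\mathit{lessCrRulesApplied}(ap(x),ap(y))$: $candidate(x)$ and $candidate(y)$ hold, $x\ne y$, and $x_i\le y_i$ for all $i$;
- $pAS(x)$: $candidate(x)$ holds, and $\mathit{lessCrRulesApplied}(ap(y),ap(x))$ holds for no $y$.

For an optimal answer set $M$, the set $shrink(M,x)$ is a *generalized*, *candidate* or *preferred answer set on $\sigma$* if $M$ contains $ap(x)$, $candidate(x)$ or $pAS(x)$, respectively.

### 3.2 What the Translation Preserves

Part (ii) below is Theorem 2(a) of Lee and Yang.

**Proposition 3.** *Let $\Pi$ be a propositional CR-Prolog₂ program of signature $\sigma$.*

*(i) The optimal answer sets of $\mathsf{crp2asp}(\Pi)$ are obtained by taking $ap(x)$ and the copy of one answer set of $AP(x)$ for each consistent $AP(x)$, and then evaluating the comparison rules in order.*

*(ii) The generalized answer sets on $\sigma$ of $\mathsf{crp2asp}(\Pi)$ are exactly the projections onto $\sigma$ of the generalized answer sets of $\Pi$.*

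Their Theorem 2(b) and (c) assert the same correspondence for candidate and preferred answer sets. Here, however, $x$ does not determine the outcome of a comparison, so one representative for each $x$ is not enough.

**Example 2.** Consider

$$1:\ a\stackrel{+}{\leftarrow}\qquad 2:\ b\stackrel{+}{\leftarrow}\qquad\bot\leftarrow\mathit{not}\ a,\ \mathit{not}\ b\qquad\{\mathit{prefer}(1,2)\}\qquad\mathit{prefer}(1,2)\leftarrow b.$$

Exactly one cr-rule must be applied. Rule 1 gives $\{a\}$ and $\{a,\mathit{prefer}(1,2)\}$, and rule 2 gives $\{b,\mathit{prefer}(1,2)\}$. The second of these dominates the third, so no candidate contains $b$.

The consistent programs are $AP(1,0)$ and $AP(0,1)$. The optimal answer set that represents $AP(1,0)$ by $\{a\}$ has no $dominate$ atom. It therefore contains $candidate(0,1)$ and $pAS(0,1)$. So $\{b,\mathit{prefer}(1,2)\}$ is both a candidate and a preferred answer set on $\sigma$, contrary to (b) and (c).

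**Example 3.** Part (c) also fails without $\mathit{prefer}$ atoms in $\Pi$. Take the choice rule $\{c\}$ and the ordered rule $a\times b\leftarrow c$. The set $A=\emptyset$ gives an undominated generalized answer set with projection $\emptyset$. Any generalized answer set containing $c$ needs an $appl$ atom, so $\emptyset$ is the only preferred answer set. But every optimal answer set of the translation contains $pAS(1)$, and one of them represents $AP(1)$ by $\{a,c\}$.

## 4 Related Work and Conclusion

We have reproved the correctness of $\mathsf{lpod2asp}$ by listing the answer sets of the translated program. The list gives slightly more than the theorem. For instance, the number of optimal answer sets is the product of the sizes of the classes of candidates with equal labels.

The translation and Theorem 1 are due to Lee and Yang (2018), whose proof is the only earlier one we know of. Our labels are their assumption degree lists. They observed that a candidate has just one such list and that it determines the degrees. Our check of the four encodings in Appendix C is a condensed form of theirs. The simplification lies in Appendices A and B. These replace their passage through assumption programs, their repeated use of the splitting theorem (Ferraris et al. 2009), and their lemmas on combining answer sets.

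The characterization of candidates by a reduct goes back to Brewka (2002); see also Cabalar (2011, Theorem 3). Cabalar also expresses ordered disjunction in equilibrium logic and obtains a standard program for the candidates, leaving their comparison aside. Brewka, Niemelä and Syrjänen (2002) carry out the comparison by alternating two programs.

Disjoint copies of a program, combined with weak constraints, appear earlier in the manifold programs of Faber and Woltran (2009). The support argument is standard, and our handling of comparison atoms is the familiar argument for explicit definitions (Ferraris 2011, Proposition 8).

Examples 2 and 3 show that $\mathsf{crp2asp}$ needs a modification, or a restriction on its input, to preserve candidate and preferred answer sets. We have not attempted such a repair.

## Appendix A Proof of Proposition 1

A set that satisfies a split program is a model of $\Pi$. So fix a model $S$ of $\Pi$, with label $x$.

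Suppose $S$ satisfies the $j$-th option of rule $i$. If the body of that option is true in $S$, then $C_i^j$ is the first head atom in $S$. Hence $j=x_i$, and the reduct of the option is $C_i^{x_i}\leftarrow\mathit{Body}_i^+$. If the body is false, the reduct is a tautology.

Thus $R(S)$ entails the reduct of every split program that $S$ satisfies. If $S$ is a minimal model of such a reduct, it is therefore a minimal model of $R(S)$.

Conversely, $S$ satisfies the split program that takes option $d(x)_i$ of each rule $i$, and the reduct of that program is $R(S)$. ∎

## Appendix B Proof of Proposition 2

Let $T$ be $\mathsf{lpod2asp}(\Pi)$ without the weak constraint.

**Step 1.** *Every answer set $M$ of $T$ equals $M(\mathcal S)$ for some selection $\mathcal S$.*

Fix $x$. If $ap(x)\notin M$, then by support $M$ contains no $body_i(x)$ and no $degree(ap(x),e)$, and hence no $a(x)$. So it contains no $x$-atom.

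If $ap(x)\in M$, put $S=shrink(M,x)$. By (3), $S\models\Pi_{reg}$. By (4) and support, $body_i(x)\in M$ iff $S\models\mathit{Body}_i$. By (5) and (6), this holds iff $x_i>0$. In that case (7) gives $C_i^{x_i}\in S$, and (8) says that the first true head atom is at no position other than $x_i$. So $S$ is a model of $\Pi$ with label $x$. By (9)–(11), the only $degree$ atom of $M$ for $x$ is $degree(ap(x),d(x))$. Hence the $x$-atoms of $M$ form $[S]$.

Finally, $M$ is a model with support, so a comparison atom is in $M$ iff the body of one of its rules is true in $M$. These atoms are therefore the ones obtained by evaluating the comparison rules in order.

**Step 2.** *For a selection $\mathcal S$, the set $M=M(\mathcal S)$ is an answer set of $T$ iff every $S\in\mathcal S$ is a minimal model of $R(S)$.*

First, $M$ satisfies $T$. If $x$ labels no member of $\mathcal S$, all bodies in (3)–(11) are false. If $x$ labels $S\in\mathcal S$, these rules hold by the definitions of a model, a label and $d(x)$. Rule (1) is a tautology, and the comparison rules hold by construction.

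Now form $T^M$. The constraints and the other rules with false bodies disappear. For each $S\in\mathcal S$, with label $x$, rules (1) and (9) reduce to the facts $ap(x)$ and $degree(ap(x),d(x))$. Given the first fact, rules (3), (4) and (7) reduce to

$$\Pi_{reg}^S(x),\qquad body_i(x)\leftarrow\mathit{Body}_i^+(x),\qquad C_i^{x_i}(x)\leftarrow body_i(x)\qquad(x_i>0).\tag{16}$$

The rest of $T^M$ consists of the rules $q\leftarrow B^M$, one for each comparison rule instance $q\leftarrow B$ with $M\models B$.

Suppose that $J\subsetneq S$ satisfies $R(S)$, where $S\in\mathcal S$ has label $x$. Delete from $M$ the atoms $a(x)$ with $a\notin J$, and the atoms $body_i(x)$ with $C_i^{x_i}\notin J$. The result satisfies (16), since $J\models\mathit{Body}_i^+$ implies $C_i^{x_i}\in J$. It also satisfies the rest of $T^M$, since all facts, all comparison atoms and the atoms of the other labels remain. So $M$ is not minimal.

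Conversely, suppose that each $S\in\mathcal S$ is a minimal model of $R(S)$, and let $M'\subseteq M$ satisfy $T^M$. For $S\in\mathcal S$ with label $x$, rules (16) show that $shrink(M',x)\subseteq S$ satisfies $R(S)$. So $shrink(M',x)=S$, and then (16) and the two facts give $[S]\subseteq M'$.

Now take the comparison atoms $q\in M$ in the order of evaluation. Each has a rule $q\leftarrow B$ with $M\models B$, and $M'$ already agrees with $M$ on the atoms of $B$. So $M'\models B^M$, and $q\in M'$. Hence $M'=M$.

**Conclusion.** Steps 1 and 2 and Proposition 1 give the first assertion. The set $M(\mathcal S)$ has $|\mathcal S|$ atoms of the form $ap(x)$. Among selections of candidates, this number is largest exactly for the complete ones. ∎

## Appendix C Proof of Theorem 1

By Proposition 2, the optimal answer sets are the sets $M=M(\mathcal S)$ with $\mathcal S$ complete. The sets $shrink(M,x)$ with $ap(x)\in M$ are the members of $\mathcal S$. Every candidate belongs to some complete selection, which proves the assertion about candidates.

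Fix a complete $\mathcal S$. The $degree$ atoms of $M$, and hence its $\mathit{prf}$ atoms, concern only labels of members of $\mathcal S$. Let $S_1,S_2\in\mathcal S$ have $ap$ terms $P,Q$. Their $degree$ atoms carry their lists of degrees $D,E$. We claim that

$$\mathit{prf}(P,Q)\in M\iff S_1\succ S_2.$$

For the Pareto and penalty-sum criteria, the rules say that $D\ne E$ and $D_i\le E_i$ for all $i$, or that $\sum_iD_i<\sum_iE_i$, respectively. These are the definitions of $\succ$.

For cardinality, $card(P,t,N)$ says that $N=|S_1^t|$. For inclusion, $\{D_i=t;E_i=t\}$ is even iff $D_i=t\Leftrightarrow E_i=t$, and $\{D_i\ne t;E_i=t\}1$ holds iff $E_i=t\Rightarrow D_i=t$. So for $1\le t\le n$ the two auxiliary predicates have these meanings:

| Criterion | $\mathit{equ2degree}(P,Q,t)$ | $\mathit{prf2degree}(P,Q,t)$ |
|---|---|---|
| Cardinality | $P\ne Q$ and $\lvert S_1^t\rvert=\lvert S_2^t\rvert$ | $\lvert S_1^t\rvert>\lvert S_2^t\rvert$ |
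| Inclusion | $P\ne Q$ and $S_1^t=S_2^t$ | $S_1^t\supsetneq S_2^t$ |

Rule (12) asks for the right column at some degree and the left column at all smaller degrees. The right column implies $P\ne Q$, and no degree exceeds $n$, so this is again the definition of $\succ$. The claim follows.

By (13), $pAS(x)\in M$ iff $x$ labels some $S\in\mathcal S$ such that no $S'\in\mathcal S$ has $S'\succ S$. The relation $\succ$ depends only on labels, and $\mathcal S$ is complete. So this condition on $S$ says exactly that $S$ is preferred. Thus $M$ yields precisely the preferred answer sets that belong to $\mathcal S$, and every preferred answer set belongs to some complete selection. ∎

## Appendix D Proof of Proposition 3

**(i)** By support, an answer set without $ap(x)$ contains no $a(x)$ with $a\in\sigma$. It then contains no $\mathit{isPreferred}$ atom with suffix $x$, because each rule for such an atom has a $\mathit{prefer}$ atom in its body. As in Step 1, its comparison atoms are obtained by evaluation in order.

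Let $M$ be any set with these properties. For $ap(x)\in M$, let $S_x$ consist of the atoms of $AP(x)$ whose copies with suffix $x$ are in $M$. The reduct of the translation consists of the facts $ap(x)\in M$, disjoint copies of the corresponding reducts $AP(x)^{S_x}$, and rules $q\leftarrow B^M$ for the comparison atoms of $M$.

So $M$ is a model iff each $S_x$ is a model of $AP(x)$. In that case, a smaller model of one $AP(x)^{S_x}$ gives a smaller model of the whole reduct. If there is none, every model $M'\subseteq M$ of the reduct contains all the copies. It then contains all comparison atoms of $M$, as in Step 2. Hence $M$ is an answer set iff each $S_x$ is an answer set of $AP(x)$. It is optimal iff every consistent $AP(x)$ is represented.

**(ii)** By (14) and (15), we need only consider sets $A$ with at most one atom $appl(choice(i,j))$ for each $i$. Put $x_i=0$ if $i\le l$ and $appl(i)\notin A$. Otherwise put $x_i=j$ if $appl(choice(i,j))\in A$, and $x_i=1$ if there is no such $j$.

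In $H_\Pi\cup A$, the atoms $appl$, $\mathit{fired}$ and the preference atoms on $choice$ terms are defined by positive rules that mention no other atoms. Their values are thus fixed by $A$, and the true ones hold in every model of any reduct, so we may substitute these values.

The result is $AP(x)$, with one kind of exception. If $i>k$, $x_i>0$ and $A$ makes no choice for $i$, then $\bot\leftarrow\mathit{Body}_i$ stands in place of $C_i^1\leftarrow\mathit{Body}_i$. An answer set of this variant falsifies these bodies, so both versions of each such rule have a tautological reduct. It is therefore an answer set of $AP(x)$.

Conversely, every $x$ arises from a set $A$ with no exceptions: include $appl(i)$ when $i\le l$ and $x_i>0$, and $appl(choice(i,x_i))$ when $i>k$ and $x_i>0$. So the generalized answer sets of $\Pi$ and the answer sets of the programs $AP(x)$ have the same projections onto $\sigma$. Now apply (i). ∎
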